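# Kernels, ultrametrics and the partial earth mover's distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial earth mover's distance (EMD) is the least cost of moving a histogram into a heavier one. Its dual potential must be non-negative, and this constraint blocks the wavelet approximation of Sheorey and Jacobs. We ask how well partial EMD can be approximated by any *kernel formula*: a positive semidefinite kernel subtracted from one arbitrary term for each histogram. We require the formula to be bounded by some multiple of the $\ell_1$ difference of the histograms, and to be accurate for all integer bin counts. For every finite ground metric, we prove that the least possible distortion is within a factor of 192 of the distortion of embedding that metric into random dominating ultrametrics. In particular, $N$ equally spaced bins on a line require distortion of order $\log N$, although EMD for equal masses is exactly an $\ell_1$ distance there.

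For $n$-dimensional grids whose side is a power of two, with ground distance $\|x-y\|_\alpha^s$, $1\le\alpha\le2$ and $0<s\le1$, we give a deterministic linear time formula. Its distortion is optimal among kernel formulas up to an absolute constant, in all the parameters at once.

**Keywords:** Partial matching, earth mover's distance, positive definite kernels, ultrametrics, image pyramids.

## 1 Introduction

**Partial histograms:** A histogram often describes only part of an object, because of occlusion or cropping. It should then count as close to any larger histogram that contains an approximate copy of it. The earth mover's distance of Rubner *et al.* [22] has this property. All of the lighter histogram $p$ is moved into the heavier histogram $q$, and the unused part of $q$ is free. We call the least cost of doing so the *partial EMD*.

**The sign constraint:** For equal masses, Sheorey and Jacobs [24] approximate EMD by a weighted sum of absolute values of the wavelet coefficients of $p-q$. Each histogram is transformed once, and a comparison is then a single $\ell_1$ distance. In their section 4.2 they observe that the dual of partial EMD has an extra constraint on the sign of the potential. They find no wavelet counterpart for it, and do not expect a simple linear time formula. They turn instead to Hanin's norm [14], which charges for unused mass.

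This leaves a basic question. *What does the sign constraint cost, if we may replace wavelets by any descriptors at all?*

**Kernel formulas:** We consider every formula of the form

$$\Phi(p,q)=G(p)+H(q)-K(p,q), \tag{1}$$

where $K$ is a positive semidefinite kernel, $G$ and $H$ are arbitrary, and $|\Phi(p,q)|\le C\|p-q\|_1$ for some finite $C$. The value of $C$ plays no role. The form (1) covers $\ell_1$ distances, squared Euclidean distances, $\chi^2$ statistics and histogram intersections, applied to descriptors that may be nonlinear and of any length. The formula has *distortion* at most $D$ if it lies between the partial EMD and $D$ times the partial EMD, for all integer histograms with $p$ no heavier than $q$.

One way to build such a formula is to cluster the bins hierarchically at random and match mass inside clusters [6, 13, 15]. Our main result, theorem (2), says that nothing else does substantially better. For *every* finite ground metric $X$,

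$$D_{\rm ker}(X)\le D_{\rm ult}(X)\le192\,D_{\rm ker}(X). \tag{2}$$

Here $D_{\rm ker}$ is the least distortion of a kernel formula, and $D_{\rm ult}$ is the least distortion of a random ultrametric that dominates the ground distance. For equal masses, the corresponding statement about $\ell_1$ embeddings and random trees is an open question [12].

The reason for this rigidity is that partial EMD vanishes whenever $q$ contains $p$. After averaging, this forces every feature to be a non-negative window on the bins. A sample that must travel a distance $r$ can only be detected by windows that fit within distance $r$ of it. So there are windows at every place and scale, and we show that they can be assembled into a hierarchy with only a constant loss.

**Pyramid EMD:** On a grid, no randomness is needed. Let $P_j$ be the $j$-th level of a low pass pyramid with filter $(1,3,3,1)/4$, and let $\rho_j$ bound the diameter of its windows. We use

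$$\Phi(p,q)=\sum_j(\rho_{j+1}-\rho_j)\,\big\|\big(P_j(p-q)\big)_+\big\|_1, \tag{3}$$

where $t_+=\max(t,0)$ is applied to each coordinate. Compared with wavelet EMD, this keeps the approximation coefficients instead of the details, and takes positive parts instead of absolute values.

Consider an $n$-dimensional grid of side $m=2^J$, with ground distance $\|x-y\|_\alpha^s$, where $1\le\alpha\le2$ and $0<s\le1$. Theorem (3) shows that (3) takes linear time, and that its distortion has order

$$n^{s/\alpha}\Big(1+s\int_1^m t^{s-2}\,dt\Big).$$

No kernel formula improves on this by more than an absolute constant. For $s<1$ the distortion is bounded independently of $m$. For $s=1$ it grows like $\log m$, even in one dimension.

## 2 Related Work

Bartal [4] introduced embeddings into random hierarchical trees. Fakcharoenphol *et al.* [10] proved that $D_{\rm ult}=O(\log N)$ for every $N$-point metric. Charikar [6], using the rounding of Kleinberg and Tardos [17], and Indyk and Thaper [15] obtained $\ell_1$ embeddings of EMD from such trees. Grauman and Darrell [13] extended the approach to partial matching. The cost version of their pyramid match is (3) for randomly shifted nested grids, with expected distortion $O(n\log m)$ for the $\ell_1$ ground distance. The first inequality in (2) is essentially their argument, and the second is new. Our results concern matching costs, and not the similarity scores with inverted weights that [13] also studies.

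Charikar *et al.* [7] found that random partitions of $\ell_\alpha^n$ lose a factor of order $n^{1/\alpha}$, for $1\le\alpha\le2$. For equal masses and Euclidean ground distance, Li and Anantharam [19] obtain distortion $O(n^{s/2})$ for fixed $s<1$, and $O(\sqrt n\log m)$ for $s=1$, from random couplings. These orders of growth are therefore familiar. Our upper bound attains them for partial EMD with a deterministic linear time transform.

Low pass pyramids go back to Burt and Adelson [5]. Ling and Okada [20] sum $\ell_1$ norms over their levels, and Leeb and Coifman [18] relate weighted sums of this type to EMD with concave costs. Sums of positive parts are known as directed $\ell_1$ distances [8]. Craig and Yu [9] have corrected the equivalence theorem of [24]. We do not use that theorem.

For equal masses, lower bounds on $\ell_1$ distortion are due to Khot and Naor [16], Naor and Schechtman [21], Gartland and Ostrovskii [11], and Gartland, Ostrovskii, Rabani and Young [12]. The last paper gives the sharp order $n\log m$ when $n\ge2$ and $s=\alpha=1$. That case of our grid lower bound follows from their work for formulas of $\ell_1$ type. No bound for equal masses can give the case $n=1$. Partial matchings on a line can be computed exactly in near linear time [3], so our lower bounds limit descriptors rather than running time.

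We reduce kernels to linear features by averaging over translations and dilations. This technique comes from Aharoni *et al.* [1], and related reductions appear in [2, 21]. The new steps are to use containment to make the features local, and to turn local features into an ultrametric without a loss that grows with the number of scales.

## 3 Theory

We first state the dual problem and define the distortions (section 3.1). We then show how a pyramid handles the sign constraint (section 3.2), and prove the converse for kernels (section 3.3).

### 3.1 Partial EMD and its dual

Let $X$ be a set of $N\ge2$ bins with metric $c$, diameter $\Delta$ and least non-zero distance $\delta$. A histogram is a vector $p\in\mathbb R_+^X$, with mass $|p|=\sum_xp(x)$. We write $e_x$ for a unit mass at $x$, and $\mathbf 1_B$ for the indicator of a set $B$. For $|p|\le|q|$, define

$$\mathrm{EMD}(p,q):=\min\Big\{\sum_{x,y}\gamma(x,y)c(x,y):\ \gamma\ge0,\ \sum_y\gamma(x,y)=p(x),\ \sum_x\gamma(x,y)\le q(y)\Big\}.$$

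Rubner *et al.* divide this by $|p|$, which does not affect approximation ratios.

The dual linear program maximizes $\langle u,p\rangle-\langle v,q\rangle$ subject to $v\ge0$ and $u(x)-v(y)\le c(x,y)$. We can replace both $u$ and $v$ by $f(x)=\min_y\{v(y)+c(x,y)\}$, since $u\le f\le v$. Subtracting $\min f$ does not lower the objective, since $|p|\le|q|$. Hence

$$\mathrm{EMD}(p,q)=\max\big\{\langle f,p-q\rangle:\ 0\le f\le\Delta,\ f(x)-f(y)\le c(x,y)\big\}. \tag{4}$$

So EMD is a positively homogeneous function of $p-q$. It vanishes when $p\le q$ in every bin.

A *kernel formula* is a function (1) on pairs of integer histograms, with $K$ symmetric and positive semidefinite, such that

$$|\Phi(p,q)|\le C\|p-q\|_1\quad\text{for all }p,q\text{ and some }C<\infty. \tag{5}$$

It has distortion at most $D$ if

$$\mathrm{EMD}(p,q)\le\Phi(p,q)\le D\cdot\mathrm{EMD}(p,q)\quad\text{whenever }|p|\le|q|. \tag{6}$$

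A *one-sided linear formula* is a finite sum $\sum_\lambda\langle\varphi_\lambda,p-q\rangle_+$ with $\varphi_\lambda\ge0$. It is a kernel formula, because $(a-b)_+=a-\min(a,b)$ and $\min(a,b)$ is a positive semidefinite kernel on $\mathbb R_+$. We will compare three quantities:

- $D_{\rm ker}(X)$ is the infimum of $D$ in (6) over kernel formulas.
- $D_{\rm lin}(X)$ is the same infimum over one-sided linear formulas, with (6) required for real histograms as well.
- $D_{\rm ult}(X)$ is the infimum of $D$ for which some random ultrametric $u$ on $X$ satisfies $u\ge c$ always and $\mathbb E\,u(x,y)\le Dc(x,y)$ for all $x,y$.

Recall that an ultrametric is a metric with $u(x,z)\le\max\{u(x,y),u(y,z)\}$.

### 3.2 Partial EMD in the pyramid domain

A *pyramid* consists of finite sets $X_0=X,X_1,\dots,X_J$ and non-negative matrices $R_j$, $0\le j<J$, whose columns sum to 1. The entry $R_j(l,k)$ is the share that bin $k\in X_j$ passes to bin $l\in X_{j+1}$. Put $P_0=I$ and $P_{j+1}=R_jP_j$. The *window* of $k\in X_j$ is

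$$A_j(k):=\{x\in X:P_j(k,x)>0\},$$

and we assume that it is not empty.

**Lemma 1.** *Let $0=\rho_0\le\dots\le\rho_J=\Delta$, and suppose that every window at level $j$ has diameter at most $\rho_j$. Then formula (3), summed over $0\le j<J$, satisfies (6) for all real histograms, with*

$$D=\max_{x\ne y}\frac{\Phi(e_x,e_y)}{c(x,y)}.$$

*Proof.* Let $f$ be feasible in (4). Starting with $g_J=0$, define functions $g_j$ on $X_j$ by

$$g_j(k):=\max\Big\{(R_j^Tg_{j+1})(k),\ \max_{A_j(k)}f-\rho_j\Big\}.$$

We claim that

$$\max_{A_j(k)}f-\rho_j\ \le\ g_j(k)\ \le\ \min_{A_j(k)}f. \tag{7}$$

This holds for $j=J$ because $0\le f\le\Delta$. Assume it at level $j+1$. If $R_j(l,k)>0$, then $A_j(k)\subseteq A_{j+1}(l)$. Averaging over $l$ gives

$$\max_{A_j(k)}f-\rho_{j+1}\ \le\ (R_j^Tg_{j+1})(k)\ \le\ \min_{A_j(k)}f. \tag{8}$$

The oscillation of $f$ on $A_j(k)$ is at most $\rho_j$, so (7) follows at level $j$.

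By (8), the function $h_j:=g_j-R_j^Tg_{j+1}$ takes values in $[0,\rho_{j+1}-\rho_j]$. By (7), $g_0=f$. Telescoping gives $f=\sum_{j<J}P_j^Th_j$, and so

$$\langle f,p-q\rangle=\sum_{j<J}\langle h_j,P_j(p-q)\rangle\le\Phi(p,q).$$

This proves the lower bound in (6).

For the upper bound, take an optimal flow $\gamma$. Then

$$p-q=\sum_{x,y}\gamma(x,y)(e_x-e_y)-z\quad\text{with }z\ge0.$$

As a function of $p-q$, formula (3) is subadditive and positively homogeneous, and it vanishes at $-z$. Hence $\Phi(p,q)\le\sum\gamma(x,y)\Phi(e_x,e_y)\le D\cdot\mathrm{EMD}(p,q)$. □

Thus the sign constraint on the potential becomes a sign constraint on each of its pyramid coefficients $h_j(k)$.

### 3.3 From kernels to ultrametrics

An even function $\psi$ on an abelian group, with $\psi(0)=0$, has *negative type* if $\sum_{i,j}t_it_j\psi(d_i-d_j)\le0$ whenever $\sum_it_i=0$. We need the following classical result. It is the spectral representation of the symmetric 1-stable law with characteristic function $e^{-\psi}$ ([23] Theorem 2.4.3).

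**Theorem 1 (Lévy).** *Let $\psi$ be a continuous function of negative type on $\mathbb R^N$, with $\psi(td)=|t|\psi(d)$ for all real $t$. Then there is a finite measure $\mu$ on the unit sphere such that $\psi(d)=\int|\langle\theta,d\rangle|\,d\mu(\theta)$.*

Let $B(x,r):=\{y:c(x,y)<r\}$. Call weights $w(S)\ge0$ on the non-empty subsets of $X$ a *window system with constant $D$* if

$$\sum_{S:\ x\in S,\ y\notin S}w(S)\le Dc(x,y)\qquad\text{for all }x,y, \tag{9}$$

$$\sum_{S:\ x\in S\subseteq B(x,r)}w(S)\ge r\qquad\text{for all }x\text{ and }0<r\le\Delta. \tag{10}$$

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *If $X$ has a kernel formula with distortion at most $D$, then it has a window system with constant $D$.*

**Lemma 3.** *If $X$ has a window system with constant $D$, then $D_{\rm ult}(X)\le192D$.*

The difficulty in lemma (3) is that the weight in (10) may come from sets far smaller than $r$. If we sampled each level of a hierarchy from all the sets that are small enough, we would pay for a small set again at every higher level. We instead treat the weights as deposits in an account, and withdraw a portion at each scale. A square root rule for the withdrawals keeps the account from emptying, and bounds the total sensitivity over all scales.

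**Theorem 2.** *For every finite metric space $X$ with at least two points,*

$$D_{\rm ker}(X)\le D_{\rm lin}(X)\le D_{\rm ult}(X)\le192\,D_{\rm ker}(X).$$

*Proof.* The first inequality holds by definition, and the last follows from lemmas (2) and (3).

For the middle one, let $u\ge c$ be an ultrametric. We may replace it by $\min(u,\Delta)$. Let $0=\rho_0<\dots<\rho_J=\Delta$ be its values. The classes of the equivalence relations $u(x,y)\le\rho_j$ form nested partitions, and hence a pyramid in which each class passes all its mass to its parent. By lemma (1), the resulting formula $\Phi_u$ is at least EMD. Also $\Phi_u(e_x,e_y)=u(x,y)$.

Now let $u$ be random, with $\mathbb E\,u\le Dc$. The mean $\mathbb E\,\Phi_u$ is a non-negative combination of the finitely many terms $\langle\mathbf 1_S,p-q\rangle_+$, $S\subseteq X$. It is at least EMD, and its value at $(e_x,e_y)$ is at most $Dc(x,y)$. The last paragraph of the proof of lemma (1) then gives (6). □

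For descriptors compared by positive parts, the lower bound needs neither repeated samples nor condition (5). It already holds for the distance $c(x,B):=\min_{y\in B}c(x,y)$ from one point to a set.

**Proposition 1.** *Let $F$ be any map from the non-empty subsets of $X$ to $L_1(\Omega)$, where $\Omega$ is a $\sigma$-finite measure space. Suppose that*

$$c(x,B)\le\big\|\big(F(\{x\})-F(B)\big)_+\big\|_1\le D\,c(x,B)$$

*for all $x$ and all non-empty $B$. Then $D_{\rm ult}(X)\le192D$.*

*Proof.* For $(\omega,t)\in\Omega\times\mathbb R$, put $S_{\omega,t}:=\{y:F(\{y\})(\omega)>t\}$. For $S\ne\emptyset,X$, let $w(S)$ be the measure of the pairs $(\omega,t)$ with $S_{\omega,t}=S$. Put $w(X):=\Delta$. The left side of (9) equals $\|(F(\{x\})-F(\{y\}))_+\|_1$, so (9) holds.

For (10), let $B:=X\setminus B(x,r)$. If $B$ is empty, the weight of $X$ suffices. Otherwise $F(\{y\})\le F(B)$ almost everywhere for each $y\in B$, since $c(y,B)=0$. So for almost every pair with $F(B)(\omega)\le t<F(\{x\})(\omega)$, the set $S_{\omega,t}$ contains $x$ and misses $B$. These pairs have measure at least $c(x,B)\ge r$. Now apply lemma (3). □

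### 3.4 Why not wavelets?

Shifting $f$ by $\Delta/2$ in (4) shows that partial EMD equals a norm of Hanin's type minus $\frac\Delta2(|q|-|p|)$. One might hope to apply the wavelet formula to that norm and then subtract a suitable correction. No correction works.

**Proposition 2.** *Let $\psi_\lambda$ be finitely many non-zero vectors, and suppose that*

$$\Phi(p,q)=\sum_\lambda|\langle\psi_\lambda,p-q\rangle|+G(p)+H(q)$$

*satisfies (6) for integer histograms, with $D$ finite. Then no $\psi_\lambda$ takes both signs. If there are at most $N$ vectors, then $D\ge\Delta/(2\delta)$.*

*Proof.* We have $\Phi(p,q)=0$ whenever $p\le q$. Taking $q=p$ gives $H=-G$. Taking $q=p+e_x$ gives $G(p+e_x)-G(p)=\sum_\lambda|\psi_\lambda(x)|$. Taking $q=p+\mathbf 1_X$ then gives

$$\sum_\lambda\Big|\sum_x\psi_\lambda(x)\Big|=\sum_\lambda\sum_x|\psi_\lambda(x)|.$$

So each $\psi_\lambda$ has one sign, and $\Phi(p,q)=2\sum_\lambda\langle|\psi_\lambda|,p-q\rangle_+$.

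Next, $\Phi(e_x,k\mathbf 1_{X\setminus\{x\}})\ge\delta$ for every $k\ge1$. Letting $k\to\infty$ shows that some $\psi_\lambda$ is supported on $\{x\}$. With at most $N$ vectors there are no others, so $\Phi(e_x,e_y)$ is the same for all $y\ne x$. Choose $x$ in a closest pair. Some bin is at distance at least $\Delta/2$ from $x$, and so $\Delta/2\le D\delta$. □

A wavelet has mean zero, so it cannot appear in such a formula. A useful transform must also be redundant. The pyramid below has fewer than $2N$ coefficients.

## 4 Partial EMD for grid histograms

Let $X=\{0,\dots,m-1\}^n$, with $m=2^J\ge2$ and $N=m^n$. The ground distance is $c(x,y)=\|x-y\|_\alpha^s$, where $1\le\alpha\le2$ and $0<s\le1$. Put

$$L:=\int_0^m\min(1,1/t)\,d(t^s)=1+s\int_1^mt^{s-2}\,dt. \tag{11}$$

Then $L=1+\ln m$ for $s=1$, and $L\le1/(1-s)$ for $s<1$.

### 4.1 Which pyramid?

In one dimension, we halve the number of bins by the following rule:

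- Bin $2k$ passes $3/4$ of its mass to $k$, and $1/4$ to $k-1$.
- Bin $2k+1$ passes $3/4$ of its mass to $k$, and $1/4$ to $k+1$.
- A share that would leave the range goes to $k$ instead.

The matrix $R_j$ applies this rule along each of the $n$ axes.

A coarse bin $k$ receives mass only from bins $2k-1,\dots,2k+2$. By induction, with $M=2^j$, its window at level $j$ lies in $[Mk-(M-1),\,Mk+2(M-1)]$ along each axis. So lemma (1) applies with

$$\tau_j:=\min\{3(2^j-1),\,m-1\},\qquad\rho_j:=(n^{1/\alpha}\tau_j)^s. \tag{12}$$

We choose this filter because its iterates are discrete quadratic splines, whose square roots are Lipschitz. The effects of shifts along different axes then add in squares, which gives the following estimate (see Appendix C).

**Lemma 4.** *For all bins $x,y$ and all $j$,*

$$\big\|\big(P_j(e_x-e_y)\big)_+\big\|_1\le\min\big\{1,\ \sqrt6\;2^{-j}\|x-y\|_2\big\}.$$

### 4.2 Matching bounds

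**Theorem 3.** *On this grid, formula (3) with the weights (12) has fewer than $2N$ terms. Given the weights, it takes $O(N)$ arithmetic operations, with an absolute constant. It satisfies (6) for all real histograms with*

$$D=15^s\,n^{s/\alpha}L.$$

*Conversely, every kernel formula has distortion at least $\frac14\,8^{-s}\,n^{s/\alpha}L$.*

*Proof.* Level $j$ has $2^{-nj}N$ bins. A pass along one axis takes time proportional to the current size of the array, and halves that size. Summing the geometric series gives the bounds on size and time.

*Upper bound.* Let $x\ne y$ and $z:=\|x-y\|_\alpha$. Then $z\ge1$ and $z\ge\|x-y\|_2$. For $0<t\le\tau_{j+1}$ we have $t\le6\cdot2^j$, so $\sqrt6\,2^{-j}z\le15z/t$. By lemma (4),

$$\Phi(e_x,e_y)\le n^{s/\alpha}\int_0^m\min(1,15z/t)\,d(t^s)\le n^{s/\alpha}(15z)^sL.$$

Now apply lemma (1).

*Lower bound.* Given a kernel formula with distortion at most $D$, take the window system $w$ from lemma (2). For a non-empty set $S$, define

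$$\operatorname{rad}S:=n^{-1/\alpha}\min_{x\in S}\max_{y\in S}\|x-y\|_\alpha.$$

Let $\partial S$ be the number of ordered pairs of adjacent bins whose first member is in $S$ and whose second is not. Sum (9) over adjacent pairs, and sum (10) over all bins. This gives

$$\sum_Sw(S)\,\partial S\le2nND,\qquad\sum_{\operatorname{rad}S\le t}w(S)\,|S|\ge Nn^{s/\alpha}t^s\quad(0<t\le m-1). \tag{13}$$

We next show that sets of small radius have large boundary. Suppose that $t:=\operatorname{rad}S\le m/8$, with centre $x$. Put $\kappa:=\max(1,8t)$, so that $1\le\kappa\le m$.

Consider a grid line in direction $i$ that meets $S$ in $\ell$ points and contributes $b$ pairs to $\partial S$. The sum of $|y_i-x_i|$ over these $\ell$ points is at least $\lfloor\ell^2/4\rfloor$. We claim that

$$b\ge\frac\ell\kappa-\frac4{\kappa^2}\Big\lfloor\frac{\ell^2}4\Big\rfloor.$$

If $\ell=0$ or $\ell=m$, the right side is at most 0, since $m$ is even and $\kappa\le m$. Otherwise $b\ge1$, and the right side is at most $(\ell\kappa-\ell^2+1)/\kappa^2$. This is at most 1 because $\kappa^2+\ell^2\ge2\ell\kappa\ge\ell\kappa+1$.

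For $y\in S$ we have $\|y-x\|_1\le n^{1-1/\alpha}\|y-x\|_\alpha\le nt$. Summing the claim over all lines and directions gives

$$\partial S\ge n|S|\Big(\frac1\kappa-\frac{4t}{\kappa^2}\Big)\ge\frac{n|S|}{2\kappa}.$$

Let $\eta(t):=1/\max(1,8t)$ for $0\le t\le m/8$, and $\eta(t):=0$ for larger $t$. This function is a positive mixture of indicators of intervals $[0,t']$ with $0<t'\le m/8$. So (13) gives

$$2nND\ \ge\ \frac n2\sum_Sw(S)\,|S|\,\eta(\operatorname{rad}S)\ \ge\ \frac n2\,Nn^{s/\alpha}\int_0^{m/8}\eta(t)\,d(t^s)\ =\ \frac n2\,Nn^{s/\alpha}\,8^{-s}L.$$

This is the required bound. □

For $N=2^J$ equally spaced bins on a line and $s=1$, every kernel formula therefore has distortion at least $(1+\ln N)/32$. By theorem (2) and [10], no $N$-point metric is worse by more than a constant factor. For equal masses, the $\ell_1$ distance between cumulative histograms is exact on the same line.

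### 4.3 Storing and comparing descriptors

Each histogram can be stored as the vector $F(p)$ that lists the weighted levels $(\rho_{j+1}-\rho_j)P_jp$. Its coordinates sum to $\Delta|p|$, so

$$\Phi(p,q)=\Delta|p|-\sum_\lambda\min\{F_\lambda(p),F_\lambda(q)\}.$$

A comparison is thus one histogram intersection, with the lighter histogram in the role of $p$. The parameters $s$ and $\alpha$ enter only through the weights.

## 5 Conclusion and future work

We have determined, within a factor of 192, how well kernel formulas satisfying (5) can approximate partial EMD on any finite ground metric. The answer is the distortion of the best random ultrametric. On the grids of section 4, one low pass pyramid attains the optimal order in linear time.

Our bounds are for the worst case. We have not optimized their constants or measured retrieval performance. The lower bound for general kernels uses arbitrarily large bin counts, and it would be interesting to know how large they need to be. Proposition (1) answers this for descriptors compared by positive parts. Our argument does not settle the question of [12] for equal masses, since containment then gives no information about the features.

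## Appendix A Proof of Lemma (2)

Write $K(p,q)=2\langle F(p),F(q)\rangle$, where $F$ takes values in a real Hilbert space. Condition (5) gives $\Phi(p,p)=0$, so $G+H=2\|F\|^2$. With $g:=G-\|F\|^2$, we get

$$\Phi(p,q)=\|F(p)-F(q)\|^2+g(p)-g(q).$$

The terms $\|F(p)-F(q)\|^2$ and $g(p)-g(q)$ are the symmetric and antisymmetric parts of $\Phi$. Each is therefore at most $C\|p-q\|_1$ in absolute value.

For $d$ with $\sum_xd(x)\le0$, let $E(d)$ be the right side of (4) with $p-q=d$. Fix a non-principal ultrafilter on the positive integers. All limits in $T$ below are taken along it.

**Translations.** For a bounded function of $a\in\mathbb Z_+^X$, let $\mathcal M_a$ be the limit of its averages over the boxes $\{T,\dots,2T\}^X$. This mean is translation invariant, and depends only on the values at points with all coordinates large. For $d\in\mathbb Z^X$, define

$$\psi(d):=\mathcal M_a\|F(a+d)-F(a)\|^2,\qquad\ell(d):=\mathcal M_a\big(g(a+d)-g(a)\big).$$

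By invariance, $\ell$ is additive, so it extends to a linear function on $\mathbb R^X$. Also

$$\psi(d-d')=\mathcal M_a\|F(a+d)-F(a+d')\|^2.$$

Hence $\psi$ has negative type, $\sqrt\psi$ is subadditive, and $\psi(d)\le C\|d\|_1$. Averaging (6) over the pairs $(a+d,a)$ gives

$$E(d)\le\psi(d)+\ell(d)\le D\,E(d)\qquad\text{for }d\in\mathbb Z^X,\ \sum_xd(x)\le0. \tag{14}$$

**Dilations.** Let $Q_T$ be the set of products $\prod\pi^{k_\pi}$ over the primes $\pi\le T$, with $T\le k_\pi<2T$. If $d\in\mathbb Q^X$ and $T$ is large, then $kd$ is an integer vector for every $k\in Q_T$. So we can define

$$\bar\psi(d):=\lim_T\frac1{|Q_T|}\sum_{k\in Q_T}\frac{\psi(kd)}k.$$

Multiplication by a fixed prime moves only a fraction $1/T$ of $Q_T$ outside $Q_T$, and the summands are bounded by $C\|d\|_1$. Therefore $\bar\psi(td)=|t|\bar\psi(d)$ for prime $t$, and hence for all rational $t$.

The function $\bar\psi$ has negative type, its square root is subadditive, and $\bar\psi(d)\le C\|d\|_1$. So it extends continuously to $\mathbb R^X$. By theorem (1),

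$$\bar\psi(d)=\int|\langle\theta,d\rangle|\,d\mu(\theta).$$

Since $E$ and $\ell$ are positively homogeneous, (14) still holds with $\bar\psi$ in place of $\psi$.

**Containment.** We have $E(-e_x)=0$, so $\ell(e_x)=\int|\theta_x|\,d\mu$. We also have $E(-\mathbf 1_X)=0$, so

$$\int\Big|\sum_x\theta_x\Big|\,d\mu=\int\sum_x|\theta_x|\,d\mu.$$

Thus almost every $\theta$ has coordinates of one sign. Replacing $\theta$ by $-\theta$ where necessary, we may assume that $\theta\ge0$. Then $\ell(d)=\int\langle\theta,d\rangle\,d\mu$. With $\nu:=2\mu$, (14) becomes

$$E(d)\le\int\langle\theta,d\rangle_+\,d\nu(\theta)\le D\,E(d). \tag{15}$$

**Level sets.** For non-empty $S$, let $w(S)$ be the measure, under $\nu$ times Lebesgue measure, of the pairs $(\theta,t)$ with $t>0$ and $\{y:\theta_y>t\}=S$. The left side of (9) equals $\int(\theta_x-\theta_y)_+\,d\nu$. So (9) follows from (15) with $d=e_x-e_y$.

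Suppose that $B:=X\setminus B(x,r)$ is not empty. For every integer $k\ge1$ we have $E(e_x-k\mathbf 1_B)\ge r$. By (15) and dominated convergence,

$$r\le\lim_{k\to\infty}\int\Big(\theta_x-k\sum_{y\in B}\theta_y\Big)_+d\nu=\int_{\{\theta=0\text{ on }B\}}\theta_x\,d\nu\le\sum_{S:\ x\in S\subseteq B(x,r)}w(S).$$

Finally, add $\Delta$ to $w(X)$. This does not affect (9), and it gives (10) when $B$ is empty. □

## Appendix B Proof of Lemma (3)

Choose $J$ so large that the scales $r_j:=2^{j-J}\Delta$, $0\le j\le J$, satisfy $2r_0\le\delta$. Let $\mathcal S_j$ be the family of non-empty sets of diameter less than $2r_j$, and put $\mathcal S_{-1}:=\emptyset$. Then $\mathcal S_0$ consists of the singletons, and $\mathcal S_J$ contains every non-empty set.

In this appendix, vectors are indexed by non-empty subsets of $X$, and $\|\cdot\|$ is the $\ell_1$ norm. Let $v_j(x)$ have coordinate $w(S)$ when $x\in S\in\mathcal S_j\setminus\mathcal S_{j-1}$, and coordinate zero otherwise. Conditions (10) and (9) give

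$$m_j(x):=\sum_{i\le j}\|v_i(x)\|\ge r_j,\qquad\sum_j\|v_j(x)-v_j(y)\|\le2Dc(x,y). \tag{16}$$

**Withdrawals.** Fix $x$ and omit it from the notation. Starting from $a'_{-1}:=0$, define

$$a_j:=a'_{j-1}+v_j,\qquad b_j:=\frac14\sqrt{\frac{r_j}{\|a_j\|}}\;a_j,\qquad a'_j:=a_j-b_j. \tag{17}$$

We claim that all these vectors are non-negative, and that

$$r_j/4\le\|a_j\|\le m_j,\qquad\|b_j\|\ge r_j/8. \tag{18}$$

Assume this below level $j$. For $i<j$ we have $\|b_i\|=\frac14\sqrt{r_i\|a_i\|}\le\frac14\sqrt{r_im_j}$. Therefore

$$\sum_{i<j}\|b_i\|\le\frac{1+\sqrt2}4\sqrt{r_jm_j}\le\frac34m_j.$$

The vector $a_j$ is non-negative, with $\|a_j\|=m_j-\sum_{i<j}\|b_i\|$. This proves the bounds on $\|a_j\|$, and hence the bound on $\|b_j\|$. The factor multiplying $a_j$ in (17) is at most $1/2$, so $a'_j\ge0$. The claim follows by induction.

By construction, $b_j(x)$ is supported on members of $\mathcal S_j$ that contain $x$.

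**Sensitivity.** Write $\sigma(a)$ for the sum of the coordinates of $a$. On the convex set $\{a\ge0,\ \sigma(a)\ge r_j/4\}$, put

$$\lambda(a):=\frac14\sqrt{r_j/\sigma(a)}\le\frac12,\qquad W(a):=\lambda(a)\,a,\qquad V(a):=a-W(a).$$

The derivatives at $a$ in a direction $h$ are

$$W'(a)h=\lambda h-\frac\lambda2\,\frac{\sigma(h)}{\sigma(a)}\,a,\qquad V'(a)h=(1-\lambda)h+\frac\lambda2\,\frac{\sigma(h)}{\sigma(a)}\,a.$$

So $\|W'(a)h\|\le\frac32\lambda\|h\|$ and $\|V'(a)h\|\le(1-\frac\lambda2)\|h\|$. It follows that

$$\|W'(a)h\|+3\|V'(a)h\|\le3\|h\|.$$

Integrate this along the segment from $a_j(x)$ to $a_j(y)$, which stays in the convex set by (18). We get

$$\|b_j(x)-b_j(y)\|+3\|a'_j(x)-a'_j(y)\|\le3\|a'_{j-1}(x)-a'_{j-1}(y)\|+3\|v_j(x)-v_j(y)\|.$$

The terms in $a'$ telescope when we sum over $j$. By (16),

$$\sum_j\|b_j(x)-b_j(y)\|\le6Dc(x,y). \tag{19}$$

**Rounding.** We use the exponential clock form of correlated sampling (compare [17, 19]). Give each set $S$ an independent exponential random variable $\xi_S$ of mean 1. Let $S_j(x)$ minimize $\xi_S/b_j(x)(S)$ over the support of $b_j(x)$.

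Write $b=b_j(x)$ and $b'=b_j(y)$. A set $S$ in both supports is chosen for both $x$ and $y$ with probability

$$\Big(\sum_U\max\Big\{\frac{b(U)}{b(S)},\frac{b'(U)}{b'(S)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{b(S),b'(S)\}}{\|\max(b,b')\|}.$$

Summing over $S$ and using (18) gives

$$\Pr[S_j(x)\ne S_j(y)]\le\frac{\|b-b'\|}{\|\max(b,b')\|}\le\frac8{r_j}\|b_j(x)-b_j(y)\|. \tag{20}$$

For $x\ne y$, let $j$ be the largest level with $S_j(x)\ne S_j(y)$. Such a level exists because $S_0(x)=\{x\}$. Put $u(x,y):=4r_j$, and $u(x,x):=0$.

If $x$ and $z$ choose different sets at some level, then $y$ differs from at least one of them at that level. So $u$ is an ultrametric. If $j<J$, then $x$ and $y$ lie in a common member of $\mathcal S_{j+1}$, and $c(x,y)<2r_{j+1}=u(x,y)$. If $j=J$, then $c(x,y)\le\Delta\le u(x,y)$. Thus $u\ge c$. Finally, by (20) and (19),

$$\mathbb E\,u(x,y)\le\sum_j4r_j\Pr[S_j(x)\ne S_j(y)]\le32\sum_j\|b_j(x)-b_j(y)\|\le192\,Dc(x,y).\qquad\square$$

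## Appendix C Proof of Lemma (4)

The vectors $P_je_x$ and $P_je_y$ are probability distributions. The quantity to be bounded is their total variation distance, which is at most 1.

**Removing the boundary.** Fold $\mathbb Z$ onto an interval $\{0,\dots,\ell-1\}$ by identifying points under the reflection $t\mapsto-1-t$ and the shift $t\mapsto t+2\ell$. The halving rule on $\mathbb Z$ commutes with the reflection, and turns a shift by $4\ell$ into a shift by $2\ell$. It therefore passes to the folded intervals, where it is exactly the rule of section 4.1. Folding cannot increase total variation distance, so we may work on $\mathbb Z^n$.

**One dimension.** Let $M=2^j$. The generating function of $j$ steps of the rule is

$$\prod_{i<j}\frac{z^{-2^i}(1+z^{2^i})^3}4=z^{-(M-1)}\,\frac{(1+z+\dots+z^{M-1})^3}{M^2}.$$

Let $\beta_2(t)$ and $\beta_3(t)$ count the pairs and triples from $\{0,\dots,M-1\}$ with sum $t$. After $j$ steps, bin $x$ has passed to bin $k$ the share

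$$\mu_x(k)=\beta_3(x-Mk+M-1)/M^2.$$

We have $\beta_3(t)=\sum_{i=0}^{M-1}\beta_2(t-i)$. Hence $\beta_3(t+1)-\beta_3(t)=h-h'$, where $h=\beta_2(t+1)$ and $h'=\beta_2(t+1-M)$.

The function $\beta_2$ is at most $M$, and changes by at most 1 between consecutive integers. The $M$ terms of $\beta_3(t+1)$ have $h$ at one end, so $\beta_3(t+1)\ge h+(h-1)+\dots+1\ge h^2/2$. In the same way, $\beta_3(t)\ge h'^2/2$. Therefore

$$|\beta_3(t+1)-\beta_3(t)|\le h+h'\le\sqrt2\Big(\sqrt{\beta_3(t+1)}+\sqrt{\beta_3(t)}\Big).$$

So $|\sqrt{\beta_3(t+1)}-\sqrt{\beta_3(t)}|\le\sqrt2$. This difference vanishes unless $-1\le t\le3M-3$, and for fixed $x$ at most three values of $k$ give such a $t$. Thus $\|\sqrt{\mu_{x+1}}-\sqrt{\mu_x}\|_2\le\sqrt6/M$. By the triangle inequality,

$$\|\sqrt{\mu_x}-\sqrt{\mu_y}\|_2\le\sqrt6\,|x-y|/M.$$

**Products.** In $n$ dimensions the two distributions are $\mu=\bigotimes_i\mu_{x_i}$ and $\mu'=\bigotimes_i\mu_{y_i}$. Put $\kappa_i:=\langle\sqrt{\mu_{x_i}},\sqrt{\mu_{y_i}}\rangle\in[0,1]$. Then

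$$\|\sqrt\mu-\sqrt{\mu'}\|_2^2=2\Big(1-\prod_i\kappa_i\Big)\le2\sum_i(1-\kappa_i)\le\frac{6\|x-y\|_2^2}{M^2}.$$

By the Cauchy–Schwarz inequality,

$$\|(\mu-\mu')_+\|_1=\tfrac12\|\mu-\mu'\|_1\le\|\sqrt\mu-\sqrt{\mu'}\|_2\le\sqrt6\,\|x-y\|_2/M.\qquad\square$$

## References

[1] I. Aharoni, B. Maurey, and B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel Journal of Mathematics*, 52, 1985.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM Journal on Computing*, 47, 2018.

[3] S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, and S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.

[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *IEEE FOCS*, 1996.

[5] P. J. Burt and E. H. Adelson. The Laplacian pyramid as a compact image code. *IEEE Transactions on Communications*, 31, 1983.

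[6] M. Charikar. Similarity estimation techniques from rounding algorithms. In *ACM STOC*, 2002.

[7] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *IEEE FOCS*, 1998.

[8] M. Charikar, K. Makarychev, and Y. Makarychev. Directed metrics and directed graph partitioning problems. In *ACM-SIAM SODA*, 2006.

[9] K. Craig and H. Yu. Wavelet $s$-Wasserstein distances for $0<s\le1$. arXiv:2411.12153, 2024.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

[11] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[12] C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

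[13] K. Grauman and T. Darrell. The pyramid match kernel: Efficient learning with sets of features. *Journal of Machine Learning Research*, 8, 2007.

[14] L. Hanin. An extension of the Kantorovich norm. *Contemporary Mathematics*, 226:113–130.

[15] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *3rd International Workshop on Statistical and Computational Theories of Vision*, 2003.

[16] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[17] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

[18] W. Leeb and R. Coifman. Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. *Journal of Fourier Analysis and Applications*, 22, 2016.

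[19] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[20] H. Ling and K. Okada. Diffusion distance for histogram comparison. In *IEEE CVPR*, 2006.

[21] A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM Journal on Computing*, 37, 2007.

[22] Y. Rubner, C. Tomasi, and L. J. Guibas. The earth mover's distance as a metric for image retrieval. *International Journal of Computer Vision*, 40:99–121, 2000.

[23] G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman and Hall, 1994.

[24] S. Sheorey and D. W. Jacobs. Approximate earth mover's distance in linear time. Technical Report CAR-TR-1025, University of Maryland, 2008.
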